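# CONES THAT NEED NO CONSTRAINT QUALIFICATION IN INFINITE DIMENSIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A closed convex cone in a Banach space gives strong duality for all linear programs with finitely many equality constraints and finite value exactly when, modulo its lineality space, it has a weakly compact base whose finite dimensional images are polytopes; see Theorem 3.1. Such a cone need not be polyhedral, but it must be if it spans the space. Multipliers at all nonzero solutions of these programs force strong duality, for every closed normal cone, exactly when the space contains no copy of $c_0$. As an application, the projection formula of best interpolation fails for some two constraints on every closed normal generating cone in an infinite dimensional Hilbert space.

*Key words:* Infinite dimensional linear programming, constraint qualification, Farkas' lemma, polyhedral cone, weak compactness, best interpolation.

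## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $A:X\to Y$ a continuous linear operator, $b\in Y$, $c\in X^*$, and $S\subset X$ a closed convex cone with polar cone $S^+$. Our subject is the pair of programs

$$p=\inf\{cx: Ax=b,\ x\in S\},\tag{P}$$

$$d=\sup\{yb: c-A'y\in S^+,\ y\in Y^*\}.\tag{D}$$

*Strong duality* means that $p=d$ and $d$ is attained. Borwein and Wolkowicz [4, Theorem 3.1] obtain it, for $p$ finite and $A$ of finite rank, under either of two hypotheses. The first is the constraint qualification $\overline{\operatorname{cone}}(F-S)=X$, where $F$ is the feasible set. The second is that $S$ is polyhedral. Their motivation is the best interpolation problem

$$\min\{\|x\|: Ax=b,\ x\in S\}\tag{1.1}$$

of [15], where $S$ is the nonnegative cone of $L_2$. They show that multipliers for (1.1) can fail to exist with two constraints.

The first hypothesis grew into partially finite programming [3, 13]. We ask about the second, which involves the cone alone. *Which cones can take the place of the polyhedral ones?*

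In finite dimensions no others can. This goes back to Mirkil [16] and Klee [11]; a version for duality gaps is due to Shapiro and Nemirovski, see [18]. In infinite dimensions, polyhedrality relative to a closed subspace is the usual sufficient condition, see e.g. [2]. It is not necessary. The following examples rest on Klee's observation [12] that the unit ball of $c_0$ has polyhedral finite dimensional sections.

**Example 1.1.** In $X=R\times\ell_2$ let $S=\{(t,x):\sum|x_n|\le t\}$. This closed cone has empty interior and dense span. If $A$ has finite rank, the vectors $a_n=A(0,e_n)$ tend to $0$. Finitely many of the $\pm a_n$ have a convex hull which is a neighbourhood of $0$ in $\operatorname{span}\{a_n\}$, so the convex hull of all of them is a polytope. Hence every finite dimensional image of $S$ is finitely generated, and (P) reduces to an ordinary linear program.

**Example 1.2.** In $X=R\times\ell_2$ or $X=R\times c_0$ let $S=\{(t,x):\sup|x_n|\le t\}$. Near a nonzero point only finitely many inequalities matter. So, for $A$ of finite rank, multipliers exist at every nonzero solution of (P). But take

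$$A(t,x)=t-\sum_{n\ge1}2^{-n}x_n,\qquad b=0,\qquad c(t,x)=-t.$$

Then $F=\{0\}$ and $p=0$, while the points $(1,e_1+\dots+e_n)$ show that (D) is inconsistent.

Thus duality and the existence of multipliers lead to different classes of cones. The closest earlier results known to us concern unit balls: they are the theorems of Lindenstrauss [14] and Fonf [7] on polyhedral Banach spaces; see also [8]. We use both. Our cones, however, are not assumed to have an interior point or a base, and the main work is to produce these from duality.

Section 2 introduces the cones in question. Section 3 characterizes them and shows that those which span $X$ are polyhedral. It also shows that only polyhedral and finitely generated cones remain when all operators with closed range are admitted. Section 4 shows that, in infinite dimensional separable spaces, the condition on the base cannot be replaced by a Borel condition. Section 5 treats multipliers, the role of $c_0$, and problem (1.1).

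## 2. Preliminaries and free cones

Operators and functionals are linear and continuous, and cones are convex and contain $0$. We write $\mathcal N(A)$ and $\mathcal R(A)$ for the null space and range, and $K^+=\{\phi\in X^*:\phi\ge0\text{ on }K\}$.

An *exposed face* of a cone $K$ is a set $K\cap\mathcal N(\phi)$ with $\phi\in K^+$. If $\phi>0$ on $K\setminus\{0\}$, then $\{x\in K:\phi x=1\}$ is a *base* of $K$. (The cone $\{0\}$ has the empty base.) A cone is *polyhedral* if it is a finite intersection of closed halfspaces, and *finitely generated* if it consists of the nonnegative combinations of finitely many vectors.

The *lineality space* of $S$ is $S\cap(-S)$, and $S$ is *pointed* if this is $\{0\}$. The cone $S$ is *generating* if $S-S=X$. It is *normal* if there is a $\kappa$ with $\|x\|\le\kappa\|x+z\|$ for all $x,z\in S$.

A convex set $C$ will be called *polytopal* if $A(C)$ is a polytope for every $A$ of finite rank. A Banach space is *polyhedral* if the unit ball of each finite dimensional subspace is a polytope.

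We need the following known results.

**Lemma 2.1.** (a) [16, 11] *A closed cone in $R^n$ whose linear images in $R^2$ are all closed is polyhedral.*

(b) [9] *A bounded closed convex subset of a Banach space on which every functional attains its supremum is weakly compact.*

(c) [1] *The support points of a closed convex subset of a Banach space are dense in its boundary.*

(d) [14, 7] *An infinite dimensional polyhedral Banach space is not isometric to a dual space, and it contains an isomorphic copy of $c_0$.*

(e) [17] *A normed space whose closed unit ball is compact in some Hausdorff locally convex topology is isometric to a dual Banach space.* □

The cones in the next result need not be closed. This will matter in Section 5.

**Proposition 2.1.** *For a cone $K\subset X$ the following are equivalent:*

(a) *$B(K)$ is closed for every $B:X\to R^2$;*

(b) *if $a,c\in X^*$ and $c\ge0$ on $K\cap\mathcal N(a)$, then $c+\lambda a\in K^+$ for some real $\lambda$;*

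(c) *$A(K)$ is finitely generated for every $A$ of finite rank;*

(d) *$(K\cap\mathcal N(A))^+=K^++\mathcal R(A')$ for every $A$ of finite rank.*

*They imply that*

$$\overline{K\cap\mathcal N(a)}=\overline K\cap\mathcal N(a)\quad\text{for all }a\in X^*.\tag{2.1}$$

**Proof.** Put $B=(a,c)$. The hypothesis in (b) says that $(0,-1)\notin B(K)$. By separation, the conclusion says that $(0,-1)\notin\overline{B(K)}$. An automorphism of $R^2$ takes any nonzero point to $(0,-1)$, so (a) and (b) are equivalent. By (b), the two closed cones in (2.1) have the same polar, so they are equal. Separation applied to $(A,c)(K)$ shows that (c) implies (d), and (d) contains (b).

Assume (a) and put $M=A(K)$, with $A$ of finite rank. Both $M$ and $\overline M$ satisfy (a), so $\overline M$ is polyhedral in $\mathcal R(A)$ by Lemma 2.1(a). Each $z\in\overline M$ therefore lies in the relative interior of an exposed face $\overline M\cap\mathcal N(a)$. By (2.1), $M\cap\mathcal N(a)$ is a dense convex subset of this face, so it contains $z$. Thus $M=\overline M$, and (c) holds. □

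We call $K$ *free* if it satisfies these conditions. By the Hahn–Banach theorem, it does not matter in which closed subspace containing $K$ we work. By (c), if $K$ is free then so are its closure, its linear images, $K+Rx$ for any $x$, and $K\cap\mathcal N(A)$ for $A$ of finite rank. For the last, note that $B(K\cap\mathcal N(A))$ is a section of $(A,B)(K)$. Moreover,

$$\text{a cone with base }C\text{ is free if and only if }C\text{ is polytopal.}\tag{2.2}$$

Sufficiency is clear. For necessity, let $\phi$ define $C$. Then $(\phi,A)(K)$ is generated by the images of finitely many $x_i\in C$, and so $A(C)=\operatorname{conv}\{Ax_i\}$.

**Lemma 2.2.** *Let $C$ be convex, $x\in C$, and $\operatorname{cone}(C-x)=L+\operatorname{cone}\{u_1,\dots,u_k\}$, where $L$ is a closed subspace and $C-x$ contains a neighbourhood of $0$ in $L$. Then $C$ coincides with $x+\operatorname{cone}(C-x)$ near $x$. In particular, a compact convex $C\subset R^n$ is a polytope if $\operatorname{cone}(C-x)$ is finitely generated for every $x\in C$.*

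**Proof.** By Carathéodory's theorem, each $u\in\operatorname{cone}(C-x)$ equals $l+\sum t_iu_i$, where $l\in L$, $t_i\ge0$, and the $u_i$ with $t_i>0$ are independent modulo $L$. Hence $\|l\|+\sum t_i\le\kappa\|u\|$ for a constant $\kappa$. For small $u$, the points $x+(k+1)l$ and $x+(k+1)t_iu_i$ lie in $C$, and their average is $x+u$.

In the compact case, each $x\in C$ thus has a neighbourhood containing no extreme point other than possibly $x$. So there are finitely many extreme points. □

## 3. Main results

We begin with a chain condition, which yields compactness.

**Lemma 3.1.** *Let $K\subset X$ be a free cone, $L$ the lineality space of $\overline K$, and $q:X\to X/L$ the quotient map.*

(a) *Every strictly decreasing sequence of exposed faces of $K$ is finite. In particular, $K$ has a smallest exposed face.*

(b) *Let $\phi\in K^+$ expose the smallest exposed face. Then $K\cap\mathcal N(\phi)$ is a dense subset of $L$, and $\phi$ defines a weakly compact polytopal base of $q(\overline K)$.*

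**Proof.** Suppose that $G_n=K\cap\mathcal N(\phi_n)$, $n\ge1$, decrease strictly, where $\phi_n\in K^+$ and $\|\phi_n\|\le1$. Set

$$a=\sum4^{-n}\phi_n,\qquad c=-\sum2^{-n}\phi_n.$$

Every $\phi_n$, and hence $c$, vanishes on $K\cap\mathcal N(a)$. So $c+\lambda a\in K^+$ for some $\lambda$. At a point $x\in G_n\setminus G_{n+1}$ the functionals $\phi_1,\dots,\phi_n$ vanish, and therefore

$$\lambda\,ax\ge-cx\ge2^{n+1}ax>0.$$

This cannot hold for all $n$. Thus there is a minimal exposed face. It is the smallest one, because the intersection of two exposed faces is exposed.

Every member of $K^+$ vanishes on the smallest exposed face, so $K\cap\mathcal N(\phi)\subset L$. By (2.1),

$$L\subset\overline K\cap\mathcal N(\phi)=\overline{K\cap\mathcal N(\phi)}\subset L.$$

Hence $\phi$ defines a base $C$ of $q(\overline K)$. This cone is free, and it is closed since $\overline K+L=\overline K$. By (2.2), $C$ is polytopal. If $C\ne\emptyset$, every functional therefore maps it onto a compact interval. So $C$ is bounded by the uniform boundedness principle, and weakly compact by Lemma 2.1(b). □

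**Theorem 3.1.** *Let $S$ be a closed cone in a Banach space, with lineality space $L$. The following are equivalent:*

(a) *strong duality holds whenever $A$ has finite rank and $p$ is finite;*

(b) *$p=d$ whenever $Y=R$, $b=0$ and $p$ is finite;*

(c) *$S$ is free;*

(d) *the image of $S$ in $X/L$ has a weakly compact polytopal base.*

**Proof.** Statement (a) contains (b), and (b) is Proposition 2.1(b). If $S$ is free, then $(A,c)(S)$ is generated by the images of some $x_1,\dots,x_k\in S$. Then $p$ is the value of

$$\min\Big\{\sum t_i\,cx_i:\ \sum t_iAx_i=b,\ t_i\ge0\Big\},\tag{3.1}$$

and $c-A'y\in S^+$ exactly when $(c-A'y)x_i\ge0$ for each $i$. Finite dimensional duality gives (a).

Lemma 3.1 shows that (c) implies (d). Assume (d), let $B:X\to R^2$, and let $\pi:R^2\to R^2/B(L)$ be the quotient map. Since $\pi B$ factors through $X/L$, the cone $\pi B(S)$ is finitely generated. Its preimage under $\pi$ is $B(S)$, which is therefore closed. □

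Several primal features of linear programming are thus consequences of duality alone.

**Corollary 3.1.** *Let $S$ be closed and free, let $A$ have rank $m<\infty$, and let $p$ be finite. Then $p$ is attained. If $S$ is pointed, some solution is a sum of at most $m$ points on extreme rays of $S$. If the solution $x^*$ is unique, there is an $\varepsilon>0$ with $cx-p\ge\varepsilon\|x-x^*\|$ for all $x\in F$.*

**Proof.** Attainment follows from (3.1). If $S$ is pointed, it has a weakly compact polytopal base $C$. By the Krein–Milman theorem, each vertex of $(A,c)(C)$ is the image of an extreme point of $C$. Use these points in (3.1) and take a basic solution.

If $x^*$ is unique, then $c$ exposes the face $\{0\}$ of the free cone $(S+Rx^*)\cap\mathcal N(A)=\operatorname{cone}(F-x^*)$. By Lemma 3.1(b), $c$ defines a bounded base of this cone. □

We now obtain two converses to the polyhedral case of [4, Theorem 3.1].

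**Theorem 3.2.** *Suppose that $S$ and $S-S$ are closed. Then $S$ is free if and only if it is the sum of a closed subspace and a finitely generated cone. In particular, a closed generating cone is free if and only if it is polyhedral.*

**Proof.** Such sums satisfy Proposition 2.1(c). Conversely, let $S$ be free. Passing to $(S-S)/L$, we may assume that $S$ is generating and has a nonempty weakly compact polytopal base $C$.

The set $D=\operatorname{conv}(C\cup-C)$ is weakly compact, symmetric, absorbing and polytopal. By Baire's theorem it is the unit ball of an equivalent norm. On a finite dimensional subspace of $X^*$, the dual norm is the support function of a finite dimensional image of $D$, that is, of a polytope. So $X^*$ is a polyhedral dual space. By Lemma 2.1(d), $X$ is finite dimensional, and $C$ is a polytope. □

**Theorem 3.3.** *Let $S$ be a closed cone in a Banach space. Strong duality holds for all Banach spaces $Y$, all $A$ with closed range, and all $b,c$ with $p$ finite, if and only if $S$ is polyhedral or finitely generated.*

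**Proof.** Sufficiency is standard. A finitely generated $S$ leads to (3.1). Suppose that $S=\{x:Bx\ge0\}$ with $B:X\to R^k$, and fix $\hat x\in F$. Linear programming duality on the subspace $(B,c)(\mathcal N(A))$ of $R^{k+1}$ gives $u\ge0$ such that $c-B'u$ vanishes on $\mathcal N(A)$ and $p=(c-B'u)\hat x$. Since $\mathcal R(A)$ is closed, $c-B'u=A'y$ for some $y$, and $yb=p$.

For necessity, note first that $S$ is free. Taking $A:X\to X/N$ and $b=0$ gives, for every closed subspace $N$:

$$\text{each }c\in(S\cap N)^+\text{ agrees on }N\text{ with a member of }S^+.\tag{3.2}$$

We claim that the image of $S$ in $X/L$ is finite dimensional. Property (3.2) passes to the quotient, so for this purpose we may take $L=\{0\}$. Let $N$ be finite dimensional. Applying (3.2) to the subspaces $N\cap\mathcal N(a)$ shows that $S\cap N$ satisfies Proposition 2.1(b). Thus all finite dimensional sections of $S$ are finitely generated.

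Suppose that the weakly compact base $C$ of $S$ contains an independent sequence $(x_n)_{n\ge1}$. Put

$$e=\sum2^{-n}x_n,\qquad D=(S-e)\cap(e-S).$$

The set $D$ is closed, convex and symmetric. It lies in $[0,2]C-e$, so it is weakly compact. It contains every $2^{-n}x_n$, and its finite dimensional sections are polytopes. By Lemma 2.1(e), the span of $D$, with $D$ as unit ball, is an infinite dimensional polyhedral dual space. This contradicts Lemma 2.1(d) and proves the claim.

Hence $S$ is the sum of $L$ and a finitely generated cone. It remains to show that $L$ has finite dimension or finite codimension. Suppose not. Then $Z=S-S$ is closed and has infinite codimension. Choose a normalized basic sequence $(e_n)$ in $L$, and a bounded sequence $(u_n)$ in $X$ whose classes form a normalized basic sequence in $X/Z$. For small $\delta>0$, the vectors

$$z_n=e_n+\delta4^{-n}u_n$$

form a basic sequence equivalent to $(e_n)$. Let $N$ be their closed span. If $\sum\alpha_nz_n\in Z$, then passing to $X/Z$ gives $\alpha_n=0$ for all $n$. So $S\cap N=\{0\}$.

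The coefficient functionals of $(z_n)$ are uniformly bounded, so some $c\in X^*$ has $cz_n=2^{-n}$. By (3.2) we may take $c\in S^+$. Then $c$ vanishes on $L$, and $\delta\,cu_n=2^n$ for all $n$, which is impossible. □

## 4. Examples

The first example shows that the last assertion of Corollary 3.1 needs uniqueness. In particular, Farkas' lemma does not imply an error bound of Hoffman type.

**Example 4.1.** Let $u,e_1,e_2,\dots$ be an orthonormal basis of a Hilbert space $H$. Put $Q=\{\sum\alpha_ne_n:\sum|\alpha_n|\le1\}$, and let $C$ be the closed convex hull of the weakly compact set

$$Q\cup\{u\}\cup\{\pm2e_n+2^{-n}u:n\ge1\}.$$

Let $A$ have finite rank. As in Example 1.1, $A(Q)$ is a polytope and a neighbourhood of $0$ in its span. So $A(\pm2e_n+2^{-n}u)\in\operatorname{conv}(A(Q)\cup\{Au\})$ for large $n$, and $C$ is polytopal.

Now minimize $(u,x)$ subject to $t=1$ over the closed free cone $\operatorname{cone}(\{1\}\times C)\subset R\times H$. By Milman's converse to the Krein–Milman theorem, the solution set is $\{1\}\times Q$. The minimizing sequence $(1,2e_n+2^{-n}u)$ stays at distance at least $1$ from it.

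One might hope to replace the word 'polytopal' in Theorem 3.1 by a simple test, such as a convergence condition on a sequence of generators. The next result rules out every Borel test. Here $\mathcal K(X)$ is the space of nonempty compact convex subsets of $X$ with the Hausdorff metric.

**Theorem 4.1.** *Let $X$ be a separable infinite dimensional Banach space. The polytopal sets form a complete coanalytic, and hence non-Borel, subset of $\mathcal K(X)$. They are exactly the $C\in\mathcal K(X)$ for which $\operatorname{cone}(\{1\}\times C)$ is free.*

**Proof.** The last statement is (2.2). Give the dual unit ball $U$ the weak* topology, in which it is compact and metrizable. The map $(C,A)\mapsto A(C)$ from $\mathcal K(X)\times U^n$ to $\mathcal K(R^n)$ is continuous, and the polytopes form an $F_\sigma$ set. So the polytopal sets form a coanalytic family.

For completeness we use a coding by trees, a device familiar in Banach space theory, see e.g. [5]. A *tree* is a nonempty set of finite sequences of positive integers which is closed under taking initial segments. We write $s\preceq t$ if $s$ is an initial segment of $t$. The trees without infinite branches form a complete coanalytic set [10].

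Index a normalized basic sequence $(e_s)$ in $X$ by all finite sequences, and fix $w_s>0$ with $\sum w_s<\infty$. For a tree $T$ put

$$C_T=\overline{\operatorname{conv}}\Big\{\sum_{s\preceq t}\epsilon_sw_se_s:\ t\in T,\ \epsilon_s=\pm1\Big\}.$$

This set is compact. If two trees have the same intersection with a finite tree $T_0$, the corresponding sets are within distance $\sum_{s\notin T_0}w_s$. So $T\mapsto C_T$ is continuous. It suffices to show that $C_T$ is polytopal exactly when $T$ has no infinite branch.

For $v\in T$ define a seminorm on $X^*$ by

$$h_v(\phi)=\sup_{t\in T,\ t\succeq v}\ \sum_{v\preceq s\preceq t}w_s|\phi e_s|.$$

Then $h_\emptyset$ is the support function of $C_T$. So $C_T$ is polytopal if and only if, on each finite dimensional subspace $M\subset X^*$, the function $h_\emptyset$ is a maximum of finitely many linear functions. We have

$$h_v(\phi)=w_v|\phi e_v|+g_v(\phi),\qquad g_v=\sup_nh_{vn},$$

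where $vn$ runs over the immediate successors of $v$ in $T$, and $g_v=0$ if there are none. Also $h_{vn}(\phi)\le\delta_n\|\phi\|$, where $\delta_n=\sum_{s\succeq vn}w_s\to0$.

On a complement of its kernel in $M$, the seminorm $g_v$ dominates a positive multiple of the norm. Each $h_{vn}$ vanishes on that kernel. Hence on $M$ the function $g_v$ is a maximum of finitely many $h_{vn}$, or is zero. Consequently, if $h_v|_M$ is not a finite maximum of linear functions, the same is true of some $h_{vn}|_M$. So if $C_T$ is not polytopal, then $T$ has an infinite branch.

Conversely, let $(t_k)$ be an infinite branch. Extend the coefficient functionals $e_s^*$ to $X$ with uniformly bounded norms, and put $\phi=\sum2^{-k}e^*_{t_k}$ and $\psi=\sum4^{-k}e^*_{t_k}$. Then

$$h_\emptyset(\alpha\phi-\psi)=\sum_kw_{t_k}2^{-k}|\alpha-2^{-k}|$$

has infinitely many corners as a function of $\alpha$. So $C_T$ is not polytopal. □

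## 5. Multipliers without a constraint qualification

We now require only that the Kuhn–Tucker system

$$c-A'y\in S^+,\qquad(c-A'y)x=0\tag{5.1}$$

be consistent at each nonzero solution $x$ of (P). Differentiable convex objectives are covered by taking $c$ to be the derivative at $x$. For $x\in S$ put $S_x=S+Rx=\operatorname{cone}(S-x)$.

**Definition 5.1.** A closed cone $S$ is *locally free* if $S_x$ is free for every nonzero $x\in S$.

**Proposition 5.1.** *A closed cone $S$ is locally free if and only if (5.1) is consistent whenever $A$ has finite rank and $x\ne0$ solves* (P).

**Proof.** A point $x\in S$ solves (P) with $b=Ax$ exactly when $c\in(S_x\cap\mathcal N(A))^+$. System (5.1) says that $c-A'y\in S_x^+$. Apply Proposition 2.1(d). □

Closed free cones are locally free, and Example 1.2 shows that the converse fails. The next lemma finds interior points in the faces of a locally free cone.

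**Lemma 5.1.** *Let $S$ be locally free and let $G$ be a nonzero exposed face of $S$.*

(a) *$G$ is locally free, and each nonzero exposed face of $G$ is an exposed face of $S$.*

(b) *$G$ contains a nonzero exposed face of $S$ which has nonempty interior in its closed span.*

**Proof.** Let $G=S\cap\mathcal N(\phi)$ with $\phi\in S^+$. For $x\in G$,

$$G+Rx=S_x\cap\mathcal N(\phi),\qquad G=S\cap(G+Rx).\tag{5.2}$$

So $G$ is locally free. Suppose that $\psi\in G^+$ vanishes at a nonzero $x\in G$. Then $\psi\ge0$ on $S_x\cap\mathcal N(\phi)$, so $\psi+\lambda\phi\in S^+$ for some $\lambda$. The functional $\psi+(\lambda+1)\phi$ exposes $G\cap\mathcal N(\psi)$ in $S$. This proves (a).

Suppose that (b) fails. Start with $G_0=G$ and a unit vector $x_0\in G$. Given a nonzero exposed face $G_k\subset G$ and $x_k\in G_k$, the point $x_k$ lies on the boundary of $G_k$ in its closed span. Lemma 2.1(c), applied in that span, gives a proper exposed face $G_{k+1}$ of $G_k$ and a point $x_{k+1}\in G_{k+1}$ with

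$$\|x_{k+1}-x_k\|\le2^{-k-2}.$$

Since $\|x_{k+1}\|\ge\frac12$, part (a) shows that $G_{k+1}$ is exposed in $S$, and the construction continues.

The limit $x$ of $(x_k)$ is nonzero and belongs to every $G_k$. By (5.2), the sets $G_k+Rx$ form a strictly decreasing sequence of exposed faces of the free cone $S_x$. This contradicts Lemma 3.1(a). □

**Theorem 5.1.** *A closed generating cone $S$ in a Banach space is locally free if and only if it coincides with a polyhedral cone near each of its nonzero points. In that case $\operatorname{int}S\ne\emptyset$.*

**Proof.** If $S$ coincides with a polyhedral cone near $x$, then $S_x$ is polyhedral and hence free.

Conversely, let $S$ be locally free and $0\ne x\in S$. The cone $\overline{S_x}$ is free and generating. By Theorem 3.2, its lineality space $L_x$ has finite codimension. By Lemma 3.1 and (5.2), there is a smallest exposed face $G$ of $S$ containing $x$, and $G+Rx$ is a dense subset of $L_x$. Since $x$ was arbitrary, the closed span of every nonzero exposed face has finite codimension.

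By Lemma 5.1(b), $G$ therefore contains a cone with nonempty interior in a closed subspace of finite codimension. Adding finitely many rays of $G$, we see that the span of $G$ is closed and that $G$ has nonempty interior in it. This span is $L_x$. The same reasoning applied to $S$ gives $\operatorname{int}S\ne\emptyset$.

Since $G+Rx$ is dense in $L_x$, no nonzero functional on $L_x$ supports $G$ at $x$. So $x$ is interior to $G$ in $L_x$, and $L_x\subset S_x$. The image of $S_x$ in the finite dimensional space $X/L_x$ is finitely generated. Thus $S_x$ is the sum of $L_x$ and a finitely generated cone, and is polyhedral. By Lemma 2.2, $S$ coincides near $x$ with $x+S_x=S_x$. □

The cone of Example 1.2 is normal in $R\times c_0$ but not in $R\times\ell_2$. So normality cannot be omitted from the next theorem.

**Theorem 5.2.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ contains no isomorphic copy of $c_0$;*

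(b) *every closed normal locally free cone in $X$ is free.*

**Proof.** If (a) fails, then $X$ contains a copy of $R\times c_0$, and Example 1.2 shows that (b) fails.

Assume (a), and let $S\ne\{0\}$ be closed, normal and locally free. In particular, $S$ is pointed. We first find an exposed ray. By Lemma 5.1, $S$ has a nonzero, locally free, exposed face $H$ with an interior point $e$ in its closed span $Z$. By Theorem 5.1, $H$ coincides with a polyhedral cone of $Z$ near each nonzero point. Each finite dimensional section of $H$ has a compact base, which is then a polytope by Lemma 2.2.

By normality, $(H-e)\cap(e-H)$ is bounded. It is therefore the unit ball of an equivalent polyhedral norm on $Z$. By (a) and Lemma 2.1(d), $Z$ is finite dimensional. So $H$ is a pointed finitely generated cone and has an exposed ray $R_+v$, where $\|v\|=1$. By Lemma 5.1(a), some $\phi\in S^+$ exposes this ray in $S$.

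Next we construct a weakly compact base. The smallest exposed face of $S_v$ is $S_v\cap\mathcal N(\phi)=Rv$. By Lemma 3.1(b), the image of $S$ in $X/Rv$ lies in a cone of which $\phi$ defines a weakly compact base. So there is a constant $\kappa_1$ such that each $x\in S$ can be written as

$$x=tv+r,\qquad\|r\|\le\kappa_1\phi x.$$

If $t<0$, then $r=x+|t|v$, and normality gives $|t|\le\kappa\|r\|$. Hence $|t|\le t+2\kappa\|r\|$ in all cases. Choose $\psi\in X^*$ with $\psi v=\|\psi\|=1$. Then $t\le\psi x+\|r\|$, and

$$\|x\|\le|t|+\|r\|\le\psi x+(2\kappa+2)\kappa_1\phi x=:\theta x.$$

Thus $\theta$ defines a bounded closed base $C$ of $S$. Its image in $X/Rv$ is a bounded subset of a cone with weakly compact base, and so is relatively weakly compact. Since $X$ is isomorphic to $R\times(X/Rv)$, the set $C$ is weakly compact.

Finally, let $A$ have finite rank. Then $A(C)$ is compact, and for each $x\in C$ the cone

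$$\operatorname{cone}(A(C)-Ax)=A(S_x\cap\mathcal N(\theta))$$

is finitely generated. By Lemma 2.2, $A(C)$ is a polytope. So $S$ is free by (2.2). □

We return to best interpolation. Let $X$ be a Hilbert space and $P_S$ the nearest point map onto $S$. We say that the *projection formula* holds for (1.1) if its solution has the form

$$x^*=P_S(A'y).\tag{5.3}$$

For the nonnegative cone of $L_2$ this is the formula $x^*=(A'y)_+$ of [15, 4]. For given data, its validity is tied to the strong conical hull intersection property, see [6]. We can now describe the cones for which it holds for all data.

**Corollary 5.1.** *Let $S$ be a closed cone in a Hilbert space $X$. Formula (5.3) holds for every consistent problem (1.1) with $A$ of finite rank if and only if $S$ is locally free. Otherwise it fails for a problem with two constraints. In particular, it holds for all such data:*

(a) *when $S$ is generating, if and only if $S$ coincides with a polyhedral cone near each of its nonzero points;*

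(b) *when $S$ is normal, if and only if $S$ has a weakly compact polytopal base;*

(c) *when $S$ is normal and generating, for instance when $S=S^+$, if and only if $X$ is finite dimensional and $S$ is polyhedral.*

**Proof.** Identify $X^*$ with $X$. Formula (5.3) is system (5.1) with $c=x=x^*$. It holds with $y=0$ if $x^*=0$. So Proposition 5.1 gives sufficiency.

Suppose that $S_x$ is not free for some nonzero $x\in S$. Choose $a,c$ violating Proposition 2.1(b) for $S_x$. The planar cone $(a,c)(S_x)$ is not closed, so it contains no line. Hence $a$ and $c$ are orthogonal to $x$. Put

$$Az=\big(\langle a,z\rangle,\ \langle x-c,z\rangle\big),\qquad b=Ax.$$

If $z$ is feasible, then $z-x\in S_x\cap\mathcal N(a)$, and so $\langle x,z-x\rangle=\langle c,z-x\rangle\ge0$. Thus $x$ solves (1.1).

If (5.3) held, we would have $x-y_1a-y_2(x-c)\in S_x^+$. Evaluating at $x$ gives $y_2=1$. Then $c-y_1a\in S_x^+$, contrary to the choice of $a$ and $c$.

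Statements (a), (b) and (c) now follow from Theorems 5.1, 5.2, 3.1 and 3.2. □

The failure with two constraints in [4, Example 1.2] therefore occurs for every closed normal generating cone in an infinite dimensional Hilbert space.

## References

[1] E. Bishop and R.R. Phelps, "The support functionals of a convex set", in: *Convexity*, Proceedings of Symposia in Pure Mathematics 7 (American Mathematical Society, Providence, 1963) 27–35.

[2] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[3] J.M. Borwein and A.S. Lewis, "Partially finite convex programming, Parts I and II", *Mathematical Programming* 57 (1992) 15–48 and 49–83.

[4] J.M. Borwein and H. Wolkowicz, "A simple constraint qualification in infinite dimensional programming", *Mathematical Programming* 35 (1986) 83–96.

[5] B. Bossard, "A coding of separable Banach spaces. Analytic and coanalytic families of Banach spaces", *Fundamenta Mathematicae* 172 (2002) 117–152.

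[6] F. Deutsch, W. Li and J.D. Ward, "A dual approach to constrained interpolation from a convex subset of Hilbert space", *Journal of Approximation Theory* 90 (1997) 385–414.

[7] V.P. Fonf, "Polyhedral Banach spaces", *Mathematical Notes* 30 (1981) 809–813.

[8] V.P. Fonf and L. Veselý, "Infinite-dimensional polyhedrality", *Canadian Journal of Mathematics* 56 (2004) 472–494.

[9] R.C. James, "Weakly compact sets", *Transactions of the American Mathematical Society* 113 (1964) 129–140.

[10] A.S. Kechris, *Classical descriptive set theory* (Springer, New York, 1995).

[11] V. Klee, "Some characterizations of convex polyhedra", *Acta Mathematica* 102 (1959) 79–107.

[12] V. Klee, "Polyhedral sections of convex bodies", *Acta Mathematica* 103 (1960) 243–267.

[13] A.S. Lewis, "Facial reduction in partially finite convex programming", *Mathematical Programming* 65 (1994) 123–138.

[14] J. Lindenstrauss, "Notes on Klee's paper 'Polyhedral sections of convex bodies'", *Israel Journal of Mathematics* 4 (1966) 235–242.

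[15] C.A. Micchelli, P.W. Smith, J. Swetits and J.D. Ward, "Constrained $L_p$ approximation", *Constructive Approximation* 1 (1985) 93–102.

[16] H. Mirkil, "New characterizations of polyhedral cones", *Canadian Journal of Mathematics* 9 (1957) 1–4.

[17] K.F. Ng, "On a theorem of Dixmier", *Mathematica Scandinavica* 29 (1971) 279–280.

[18] C. Zălinescu, "On duality gap in linear conic problems", *Optimization Letters* 6 (2012) 393–402.
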